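# Tight Query Bounds for Control Gradients of Large Black-Box Quantum Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a classical computer, the adjoint method delivers the entire gradient of a control objective for the price of two simulations. We prove that quantum computers have no black-box counterpart whose cost is independent of the system size. For a block-encoded Hamiltonian driven for time $T$, estimating the gradient function to accuracy $\epsilon$ takes $\widetilde\Theta(T^{3/2}/\epsilon)$ queries in the worst case, whereas the objective itself takes $\widetilde O(T/\epsilon)$. The lower bound holds for every $\epsilon$ below an absolute constant, on systems of $O(T+\log(1/\epsilon))$ qubits, even with unlimited quantum memory and time reversal. Under the same conditions, we obtain the same complexity for finding a stationary control when the penalty coefficient is at least $200T$, and for backpropagation through a circuit with $T$ black-box layers. The lower bound does not cover sparse-matrix oracles or systems with few qubits.

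## 1 Introduction

Quantum optimal control seeks an external field that steers a quantum system toward a desired outcome. Li and Wang [1] showed how to search for such a field on a fault-tolerant quantum computer. In their formulation, an $n$-qubit state evolves by

$$i\partial_t|\psi\rangle=(H_0-u(t)\mu)|\psi\rangle,\qquad |\psi(0)\rangle=|\psi_0\rangle,\tag{1}$$

and the real control $u$ is chosen to maximize

$$J(u)=\langle\psi(T)|O|\psi(T)\rangle-\alpha\int_0^T u(t)^2\,dt.\tag{2}$$

Here $H_0,\mu,O$ are Hermitian with norm at most one, and we take $T$ to be an integer. Write $K_u(t)$ for the Heisenberg evolution of an operator $K$ under (1). The gradient of the objective is $\nabla J(u)=g_u-2\alpha u$, where

$$g_u(t)=\langle\psi_0|\Gamma_u(t)|\psi_0\rangle,\qquad \Gamma_u(t)=i[O_u(T),\mu_u(t)].\tag{3}$$

We access each matrix through a *block-encoding*, a unitary that has the matrix as its upper-left block. The paper [1] uses sparse access and notes that its algorithm adapts to this more general model. A query is one application of a block-encoding or of a unitary preparing $|\psi_0\rangle$, possibly controlled or inverted. All other operations are free, and the workspace is unlimited. We measure errors in the mean, $\|f\|_{\rm av}=T^{-1}\int_0^T|f(t)|\,dt$.

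**Problem 1.1 (Gradient).** Given an explicit piecewise-linear control with $|u|\le1$, output $\widetilde g$ such that $\|\widetilde g-g_u\|_{\rm av}\le\epsilon$ with probability at least $2/3$.

**Problem 1.2 (Stationary control).** Output a control $u$ such that $\|\nabla J(u)\|_{\rm av}\le\epsilon$ with probability at least $2/3$.

Classical methods, such as that of Zhu and Rabitz [2], obtain all of $g_u$ from one forward and one backward solution of (1). Their cost is exponential in $n$ but linear in $T$. Quantum gradient estimation removes the exponential, but it pays an extra factor $\sqrt T$ over one evaluation of $J$.

One could hope to avoid this factor. The values of $g_u$ share almost all of their computation, and an algorithm may keep many copies of the state, measure them gently, and repair them as it goes. We show that no such strategy works for all black-box systems.

**Main contributions.** Our main result is the lower bound in the following theorem.

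**Theorem 1.3.** *There are constants $c,C,\epsilon_0>0$ such that the following holds for all $T\ge C$ and $0<\epsilon\le\epsilon_0$. Consider Problem 1.1, and Problem 1.2 with any given $\alpha\ge200T$.*

*(a) For every $n$, both problems can be solved with $\widetilde O(T^{3/2}/\epsilon)$ queries, even with the error measured in the maximum norm.*

*(b) If $n\ge C(T+\log(1/\epsilon))$, both problems require at least*

$$\frac{c\,T^{3/2}}{\epsilon\log^4T}\tag{4}$$

*queries to the block-encoding of $H_0$ in the worst case. This holds even if $|\psi_0\rangle=|0^n\rangle$, the operators $\mu$ and $O$ are the Pauli matrices $Z$ and $Y$ on the first qubit, and $u=0$ in Problem 1.1.*

The same construction settles the corresponding question for parameterized circuits.

**Theorem 1.4.** *Let $T,\epsilon,n$ be as in Theorem 1.3(b). For an unknown $n$-qubit unitary $\mathcal U$, let $f(\mathbf x)$ be the expectation of $Y$ in the state*

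$$e^{ix_TZ}\,\mathcal U\cdots e^{ix_1Z}\,\mathcal U\,|0^n\rangle,$$

*where $Y,Z$ act on the first qubit. Estimating the $T$ entries of $\nabla f(\mathbf 0)$ with mean absolute error $\epsilon$ and success probability $2/3$ requires, in the worst case, at least (4) calls to controlled $\mathcal U^{\pm1}$. Conversely, $\widetilde O(T^{3/2}/\epsilon)$ calls suffice.*

| Task | Upper bound, all $n$ | Lower bound, $n\ge C(T+\log(1/\epsilon))$ |
|---|---|---|
| Value of $J$ at a bounded control | $\widetilde O(T/\epsilon)$ | |
| Gradient function | $\widetilde O(T^{3/2}/\epsilon)$ | $\widetilde\Omega(T^{3/2}/\epsilon)$ |
| Stationary control, $\alpha\ge200T$ | $\widetilde O(T^{3/2}/\epsilon)$ | $\widetilde\Omega(T^{3/2}/\epsilon)$ |
| Gradient of a $T$-layer circuit | $\widetilde O(T^{3/2}/\epsilon)$ | $\widetilde\Omega(T^{3/2}/\epsilon)$ |

*Table 1. Black-box query complexities. The first row is the standard combination of simulation and amplitude estimation.*

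The idea of the proof is as follows. A wave packet carries $M\approx T/\log T$ qubits in unknown states, and the gradient reveals these states one after another. Learning one of them from $k$ copies causes a total disturbance of about $1/(k\epsilon^2)$.

We equip each dyadic block of qubits with a register that we call a *seal*. A copy whose seal is broken cannot be read outside that block. Keeping the seal of a block of size $2^i$ intact costs about $2^i$ queries for every unit of disturbance inside it.

With $Q$ queries, an algorithm can prepare about $Q/M$ copies. A typical block of size $2^i$ therefore has its seal broken in only $2^iQ/M^2$ copies. Those whose seal is intact one level lower carry a disturbance of at most about $Q/(2^iM)$ per qubit. The product of these numbers is $Q^2/M^3$ at every level, and it has to reach $1/\epsilon^2$.

**Related work.** The upper bounds come from the gradient algorithm of Gilyén, Arunachalam and Wiebe [3]. It was applied to correlation functions by Huggins et al. [4], to control by Li and Wang [1], and to open systems by He et al. [5]. We add only a multiscale step that recovers the whole function $g_u$. One gradient costs $\widetilde O(T^2/\epsilon)$ queries in [1], for Euclidean error $\epsilon$ and constant sparsity. Since $\|f\|_{\rm av}\le\|f\|_2/\sqrt T$, our lower bound for $L^2$ error $\epsilon$ has the same form.

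The lower bound in [3] counts evaluations of an opaque objective function. The one in [4], based on van Apeldoorn [6], counts state preparations and requires $\epsilon<1/(3\sqrt M)$ for $M$ observables. Neither excludes a nearly linear cost at constant accuracy once intermediate states can be reused.

Abbas et al. [7] asked whether such reuse yields quantum backpropagation. They ruled it out for single-copy measurements of an unknown input. They also gave a multi-copy scheme whose quantum cost is nearly linear in the number of parameters, up to a factor depending on $n$, but which simulates the circuit classically in exponential time. Theorem 1.4 answers the dimension-independent black-box form of their question. The recent preprint [8] gives polynomial-time shadow tomography and also treats gradients with coherent access to a state.

Our proof borrows several familiar ideas:

- the hybrid argument [9], and the recording of queries in a purified random oracle [10, 11];
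- Feynman's clock [12], finite propagation speed [13], and the sine state of optimal quantum clocks [14];
- the energy cost of acting locally on a ground state [15];
- the trade-off between information and disturbance [16, 17], and the van Trees argument [18].

The new ingredient is the hierarchy of seals, which converts disturbance into query cost at all scales at once.

**Notation.** We write $[M]=\{1,\dots,M\}$, and $X,Y,Z$ for the Pauli matrices. For a projector $F$, put $F^\perp=I-F$. The symbol $\preceq$ is the semidefinite order. Piecewise-linear functions may have jumps. Constants in $O(\cdot)$ are absolute, and a tilde hides powers of $\log(T/\epsilon)$.

## 2 Preliminaries

We first bound the derivatives of the objective. We then state two known algorithms and collect the facts about Gaussian matrices that the lower bound needs.

### 2.1 Derivatives of the objective function

**Lemma 2.1.** *(i) We have $\|\Gamma_u(t)\|\le2$. The derivative of $\Gamma_u(t)$ with respect to $u$, in a direction $w$, has norm at most $4\|w\|_1$.*

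*(ii) Let $\nu$ be Hermitian with $\|\nu\|\le2$, and let $e_1,\dots,e_m$ be real functions with $\|e_j\|_1\le1$. Let $f(\mathbf x)$ be the final expectation of $O$ when $-\sum_jx_je_j(t)\nu$ is added to the Hamiltonian in (1). Then $f$ is entire, its partial derivatives of order $k$ at real points are at most $4^k$ in magnitude, and*

$$\partial_jf(\mathbf 0)=\int_0^Te_j(t)\,\langle\psi_0|\,i[O_u(T),\nu_u(t)]\,|\psi_0\rangle\,dt.$$

*Proof.* By Duhamel's formula, differentiating along a perturbation $-e(s)\nu$ inserts the map $K\mapsto i[K,\nu]$ at time $s$ in the backward evolution of $O$, and integrates against $e(s)$. This map has norm at most $2\|\nu\|$, and the rest of the evolution preserves the norm. The bounds and the formula follow. Analyticity follows from the Dyson series. ∎

Suppose that $\alpha\ge200T$. By part (i), $J$ is strongly concave, and the map $q\mapsto g_{q/(2\alpha)}$ contracts both $\|\cdot\|_\infty$ and $\|\cdot\|_{\rm av}$ by a factor $2T/\alpha\le1/100$. Its unique fixed point is $q^*=2\alpha u^*$, where $u^*$ is the optimal control, and $\|q^*\|_\infty\le2$. In either norm,

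$$\tfrac12\|2\alpha u-q^*\|\le\|\nabla J(u)\|\le2\|2\alpha u-q^*\|.\tag{5}$$

### 2.2 Hamiltonian simulation and gradient estimation

**Lemma 2.2 (Low and Wiebe [19]).** *Let $H(t)$ be a linear combination of a constant number of block-encoded Hermitian matrices. Suppose the coefficients are known piecewise-linear functions whose absolute values sum to at most $\lambda$, where $\lambda\ge1$. Evolution for time $T$ can be implemented to error $\delta<1/2$ with $O(\lambda T\log(\lambda T/\delta))$ queries. The coefficients may be specified by a quantum register.*

The query count does not depend on the derivatives of the coefficients, so jumps can be smoothed at no cost.

**Lemma 2.3 ([3, Theorem 25]; see [4] for the range of the queried points).** *Let $f:\mathbb R^m\to[-1,1]$ be analytic, with partial derivatives of order $k$ bounded by $4^k$. Suppose that a unitary, controlled on $\mathbf x$, prepares a state in which a flag qubit equals $1$ with probability $(1+f(\mathbf x))/2$. For $0<\eta\le1$, one can estimate all entries of $\nabla f(\mathbf 0)$ to error $\eta$, with failure probability $\delta$, using $(\sqrt m/\eta)\operatorname{polylog}(m/(\eta\delta))$ calls to this unitary and its inverse. All queried points satisfy $\|\mathbf x\|_\infty=O(m^{-1/2})$.*

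### 2.3 Functions of a Gaussian matrix

Let $\mathcal N$ be a Hilbert space of dimension $d\le D$. Let $G:\mathcal N\to\mathbb C^D$ have independent circular complex Gaussian entries with $\mathbb E|G_{ai}|^2=1/D$, and put

$$V=G(G^\dagger G)^{-1/2}.$$

Right multiplication of $G$ by a unitary preserves its distribution and multiplies the isometry $V$ by the same unitary. For an anti-Hermitian operator $K$ on $\mathcal N$, define

$$(\widehat K\varphi)(G)=\frac{d}{ds}\varphi(Ge^{sK})\Big|_{s=0},$$

and extend $K\mapsto\widehat K$ complex-linearly. Then $\widehat K$ obeys the Leibniz rule, and

$$\widehat KV=VK,\qquad \widehat KV^\dagger=-KV^\dagger.\tag{6}$$

Let $\mathcal F_k$ be the space of polynomials of degree at most $k$ in the entries of $G$, without complex conjugates. The polynomials may be vector-valued, and they carry the $L^2$ norm.

In the Bargmann representation [20], the homogeneous scalar polynomials of degree $k$ form the symmetric subspace of $(\mathbb C^D\otimes\mathcal N)^{\otimes k}$. There $\widehat K$ acts as the sum of $K$ over the $k$ factors, which one can think of as copies of the system. Consequently, on $\mathcal F_k$, the map $K\mapsto\widehat K$ preserves the semidefinite order and commutativity. It sends projectors to operators with nonnegative integer spectrum.

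**Lemma 2.4.** *Let $\Lambda$ be a projector on $\mathcal N$ that commutes with an operator $\sigma$. If $\varphi\in\mathcal F_k$ lies in the spectral subspace where $\widehat\Lambda\le r$, then*

$$\|\widehat{\Lambda\sigma}\,\varphi\|^2\le r\,\langle\varphi,\widehat{\Lambda\sigma^\dagger\sigma}\,\varphi\rangle.$$

*Proof.* Decompose each tensor power orthogonally according to the set of factors on which $\Lambda=1$. The operator $\widehat{\Lambda\sigma}$ preserves this decomposition. On each component of $\varphi$ it is a sum of at most $r$ copies of $\sigma$, so the Cauchy–Schwarz inequality applies. ∎

The next lemma shows that $V$ and $V^\dagger$ almost preserve these polynomials. It is proved in Appendix A.

**Lemma 2.5.** *Let $\varphi\in\mathcal F_k$ with $k\le\sqrt D$, taking values in a space on which the indicated operator acts. Then $V\varphi$ is within $3dD^{-1/2}\|\varphi\|$ of $\mathcal F_{k+1}$, and $V^\dagger\varphi$ is within $4dD^{-1/2}\|\varphi\|$ of $\mathcal F_k$.*

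## 3 Quantum algorithm and complexity analysis

*Proof of Theorem 1.3(a).* Put $\nu=i[H_0,\mu]$. It has norm at most $2$, and $\nu/2$ has a block-encoding that uses $O(1)$ queries. Differentiating (3) gives

$$g_u'(t)=\langle\psi_0|\,i[O_u(T),\nu_u(t)]\,|\psi_0\rangle,\qquad |g_u'|\le4.$$

Let $\ell=\lceil\log_2(8/\epsilon)\rceil$. The averages of $g_u$ over dyadic intervals of length $2^{-\ell}$ approximate it uniformly within $\epsilon/2$. These averages are determined by two kinds of data:

1. the averages over unit intervals;
2. for each dyadic interval $I$ of length $2^{-k}$, with $0\le k<\ell$, the average over its right half minus the average over its left half.

It suffices to estimate each datum within $\eta=\epsilon/(2\ell+2)$.

The difference for $I$ equals $2^{-k}\int e_Ig_u'$, where $e_I$ is the hat function of height $2^k$ supported on $I$. For fixed $k$, apply Lemmas 2.1(ii) and 2.3 to these $m=2^kT$ functions, with accuracy $2^k\eta$. Their supports are disjoint, so the added Hamiltonian has coefficients $O(2^k/\sqrt m)$ at all queried points.

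Lemma 2.2 and a Hadamard test implement each call with $\widetilde O(T+\sqrt m)$ queries, with negligible total error. Level $k$ therefore costs

$$\widetilde O\Big(\frac{(T+\sqrt m)\sqrt m}{2^k\epsilon}\Big)=\widetilde O\Big(\frac{2^{-k/2}T^{3/2}+T}{\epsilon}\Big).$$

The unit averages are obtained in the same way, with $\mu$ in place of $\nu$ and indicator functions in place of hats. Summing over the levels solves Problem 1.1.

For Problem 1.2, start at $u=0$. Repeatedly estimate $g_u$ uniformly within $\epsilon/4$, clip the estimate to $[-2,2]$, and divide it by $2\alpha$ to get the next control. By the contraction property, $O(\log(1/\epsilon))$ rounds give $\|2\alpha u-q^*\|_\infty\le\epsilon/2$, and (5) applies. Making all rounds succeed costs only logarithmic factors. ∎

## 4 Quantum dynamics with hidden parameters

We now construct the hard instances. Fix a sufficiently large integer $h$, and put

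$$M=2^h,\qquad L=48h,\qquad N=4hM.$$

We assume $T\ge N$. The elements of $[M]$ are called *sites*. For $0\le i\le h$, let $\mathcal B_i$ be the partition of $[M]$ into consecutive *blocks* of size $2^i$, and let $v_i(j)\in\mathcal B_i$ be the block containing $j$. A block is *proper* if $i<h$.

### 4.1 Sites and seals

Each site $j$ has a qubit and a path register $\mathbb C^L$. On the path register, let

$$\Delta_j=\sum_{y=1}^{L-1}(|y\rangle-|y+1\rangle)(\langle y|-\langle y+1|),$$

and let $\Pi_j$ project onto the first $L/2$ vertices. We have $0\preceq\Delta_j\preceq4I$, and $\Delta_j$ annihilates the uniform superposition. Put $\Delta_v=\sum_{j\in v}\Delta_j$.

Each proper block $v$ has a seal register of dimension $m=M^2$, with

$$\tau=\sum_{a=0}^{m-1}\frac am|a\rangle\langle a|,\qquad |f\rangle=\sqrt{\frac2m}\sum_{a=0}^{m-1}\sin\frac{\pi a}m\,|a\rangle.$$

Write $\tau_v$ and $F_v=|f\rangle\langle f|$ for the operators on this register. The seal is *intact* on the range of $F_v$ and *broken* on the range of $F_v^\perp$. By convention, $F_{[M]}=0$. The following fact is proved in Appendix B.

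**Lemma 4.1.** *There is a matrix $P\succeq0$ on the seal register such that $\|(P-\lambda)e^{-i\lambda\tau}|f\rangle\|=O(1)$ for all $0\le\lambda\le4M$.*

Let $\mathcal K$ be the tensor product of all these registers. Let $s_j$ be the sum of $\tau_v$ over the proper blocks containing $j$, so that $0\preceq s_j\preceq hI$. The observable that reads site $j$ is

$$A_j=e^{is_j\Delta_j}\,\Pi_jZ_j\,e^{-is_j\Delta_j}\prod_{v\not\ni j}F_v.\tag{7}$$

The last product commutes with the other factors, so $A_j$ is Hermitian with spectrum in $\{0,\pm1\}$.

The hidden parameters are $\theta=(\theta_1,\dots,\theta_M)\in U(2)^M$. Let $|\Omega\rangle\in\mathcal K$ be the product state in which qubit $j$ is $\theta_j|0\rangle$, every path register is uniform, and every seal is $|f\rangle$. Let $|\Omega_j\rangle$ be the same state with qubit $j$ replaced by $\theta_j|1\rangle$. The vectors $|\Omega_j\rangle$ are orthonormal. The operator $A_j$ does not depend on $\theta$, and

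$$\langle\Omega|A_j|\Omega\rangle=\tfrac12z_j,\qquad z_j=\langle0|\theta_j^\dagger Z\theta_j|0\rangle.\tag{8}$$

The disturbance of qubit $j$ is measured by the projector $w_j=\theta_j|1\rangle\langle1|\theta_j^\dagger$. Its part at the far end of the path is $B_j=|L\rangle\langle L|_j\,w_j$.

**Lemma 4.2.** *We have $w_j\preceq L^2(\Delta_j+B_j)$, and $\|[B_j,A_k]\|\le2M^{-24}$ for all $j,k$.*

*Proof.* Each entry of a vector in $\mathbb C^L$ equals its last entry plus at most $L-1$ consecutive differences. The Cauchy–Schwarz inequality gives $I\preceq L^2(\Delta_j+|L\rangle\langle L|_j)$. Multiplying by $w_j$ and using $\Delta_jw_j\preceq\Delta_j$ proves the first claim.

The commutator vanishes for $k\ne j$. For $k=j$, note that $\Pi_j\Delta_j^r|L\rangle=0$ when $r<L/2$. For $0\le s\le h$, Taylor's theorem gives

$$\|\Pi_je^{-is\Delta_j}|L\rangle\|\le\frac{(4h)^{24h}}{(24h)!}\le(e/6)^{24h}\le M^{-24}.$$

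Applying this on each eigenspace of $s_j$ yields $\|A_jB_j\|\le M^{-24}$. ∎

Thus the observables can hardly disturb a qubit without raising the energy $\Delta_j$. The next lemma shows how the seals keep account of this energy.

**Lemma 4.3.** *For each proper block $v$, there are Hermitian operators $\Phi_v^{\rm in}$ and $\Phi_v^{\rm out}$ on $\mathcal K$ such that:*

1. *$\Phi_v^{\rm in}$ commutes with $A_j$ for $j\in v$, and $\Phi_v^{\rm out}$ commutes with $A_j$ for $j\notin v$;*
2. *$\|\Phi_v^{\rm in}-\Phi_v^{\rm out}\|=O(1)$;*
3. *$\Phi_v^{\rm out}\succeq F_v\Delta_v$ and $\Phi_v^{\rm out}|\Omega\rangle=0$.*

*Proof.* Let $P_v$ be the matrix of Lemma 4.1 acting on seal $v$. Define

$$\Phi_v^{\rm in}=e^{i\tau_v\Delta_v}P_v\,e^{-i\tau_v\Delta_v},\qquad \Phi_v^{\rm out}=F_v\Delta_v+F_v^\perp\Phi_v^{\rm in}F_v^\perp.$$

Property 3 is immediate.

If $j\in v$, then $e^{-i\tau_v\Delta_v}A_je^{i\tau_v\Delta_v}$ is given by (7) with $s_j-\tau_v$ in place of $s_j$. It acts trivially on seal $v$, so it commutes with $P_v$.

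If $j\notin v$, then $A_j$ is $F_v$ times an operator that acts neither on seal $v$ nor on the path registers in $v$. The operator $\Phi_v^{\rm out}$ acts only on those registers and commutes with $F_v$. This proves property 1.

Finally, put $K=\Phi_v^{\rm in}-\Delta_v$. Lemma 4.1, applied on each eigenspace of $\Delta_v$, gives $\|KF_v\|=O(1)$. Property 2 follows from

$$\Phi_v^{\rm in}-\Phi_v^{\rm out}=K-F_v^\perp KF_v^\perp=KF_v+F_vKF_v^\perp.\qquad∎$$

### 4.2 The drift Hamiltonian

The packet moves on a cycle with positions $0,\dots,N-1$ and shift $S|x\rangle=|x+1\rangle$. Place *windows* $I_1,\dots,I_M$ in order, each consisting of $2h$ consecutive positions. Let $x_j$ be the first position of $I_j$, with $x_1=2M$. The number of positions left between $I_j$ and $I_{j+1}$ is the largest power of two dividing $j$. These gaps total $hM/2$, so all windows end before position $3hM$.

For a block $v$, let $I_v$ be the smallest interval containing its windows, and set

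$$\chi_v(x)=\max\{0,\;1-\operatorname{dist}(x,I_v)/|v|\}.$$

The gaps bordering $I_v$ have length at least $|v|$. Hence, on the window $I_j$, we have $\chi_v=1$ if $j\in v$ and $\chi_v=0$ otherwise. At any position, at most two of the functions $\chi_v$ with $v\in\mathcal B_i$ are nonzero. All of them vanish at the positions $0,\dots,M$ and $N-1$.

Add a vector $|\bot\rangle$ orthogonal to $\mathcal K$, and extend operators on $\mathcal K$ by zero. Add also one *probe* qubit, on which $X,Y,Z$ without subscripts act from now on. Define

$$R(\vartheta)=e^{\vartheta(|\bot\rangle\langle\Omega|-|\Omega\rangle\langle\bot|)},\qquad \vartheta_x=\tfrac\pi2\big(1-\chi_{[M]}(x)\big).$$

Let $E_x=e^{-i\pi Y\otimes A_j/4}$ if $x\in I_j$, and let $E_x=I$ outside the windows. Put

$$W=\sum_x|x\rangle\langle x|\otimes E_xR(\vartheta_x),$$

$$U=WSW^\dagger=\sum_x|x+1\rangle\langle x|\otimes E_{x+1}R(\vartheta_{x+1}-\vartheta_x)E_x^\dagger.\tag{9}$$

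Each rotation angle in (9) has magnitude at most $\pi/(2M)$.

The unitary $U$ acts on $\mathbb C^2\otimes(\mathbb C^N\oplus\mathcal N)$. Here the summand $\mathbb C^N$ corresponds to $|\bot\rangle$, and $\mathcal N=\mathbb C^N\otimes\mathcal K$ has dimension $d=2^{O(hM)}$. We hide $\mathcal N$ with the isometry $V$ of Section 2.3. Let $D=2^{n-1}-N$, and define the $n$-qubit unitary

$$\mathcal U=\widetilde VU\widetilde V^\dagger+(I-\widetilde V\widetilde V^\dagger),\qquad \widetilde V=I_2\otimes(I_N\oplus V).$$

Fix a smooth real function $\beta$ on the unit circle with $|\beta|\le1/2$ and $\beta(e^{-i\omega})=\omega$ for $|\omega|\le1/4$. The control problem is

$$H_0=\beta(\mathcal U),\qquad \mu=Z,\qquad O=Y,\qquad |\psi_0\rangle=|0\rangle|\xi\rangle,$$

where $|\xi\rangle=h^{-1/2}\sum_{x<h}|x\rangle$ lies in the summand $\mathbb C^N$. The initial state does not depend on $(\theta,G)$. A fixed change of basis on the last $n-1$ qubits turns it into $|0^n\rangle$.

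The block-encoding that we supply is

$$\begin{pmatrix}H_0&\sqrt{I-H_0^2}\\ \sqrt{I-H_0^2}&-H_0\end{pmatrix}.$$

Since $\beta$ and $\sqrt{1-\beta^2}$ are smooth, this unitary has a Fourier expansion

$$\sum_{k\in\mathbb Z}c_k\otimes\mathcal U^k,\qquad \sum_k(1+|k|)\|c_k\|=O(1),\tag{10}$$

with fixed matrices $c_k$ on the ancillas. So do $\mathcal U$, $\mathcal U^\dagger$, and the controlled versions of all three. We prove the lower bound for all unitary queries of the form (10).

### 4.3 The gradient reveals the parameters

For $a,b\in\{0,1\}$, let $\partial_j^{ab}$ be the complexified derivative along right multiplication of $\theta_j$, in the direction $|a\rangle\langle b|$. Thus

$$\partial_j^{ab}\theta_j=\theta_j|a\rangle\langle b|,\qquad \partial_j^{ab}\theta_j^\dagger=-|a\rangle\langle b|\theta_j^\dagger.$$

In particular, with $\zeta_j=\langle1|\theta_j^\dagger Z_j\theta_j|0\rangle$,

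$$\partial_j^{01}|\Omega\rangle=0,\qquad \partial_j^{01}\langle\Omega|=-\langle\Omega_j|,\qquad \partial_j^{01}z_j=-\zeta_j.\tag{11}$$

**Lemma 4.4.** *Let $q$ be either $g_0$ or the fixed point $q^*$ for some $\alpha\ge200T$. Put $b_j=h^{-1}\int_{x_j}^{x_j+h}q(t)\,dt$. Then $b_j$ is a smooth real function of $\theta$ alone, and*

$$|\partial_j^{01}b_j-\zeta_j|\le1/10.\tag{12}$$

*Proof.* Pull the dynamics back through the isometry $\widetilde VW$. The drift becomes $\beta(S)$, the observable remains $Y$, and the initial state becomes $|0,\xi,\Omega\rangle$. At every position, either $E_x=I$ or $\vartheta_x=0$. The control operator therefore becomes $\sum_x|x\rangle\langle x|\otimes E_x^\dagger ZE_x$. In this frame, $\Gamma_u(t)$ is independent of $(\theta,G)$.

We have $i[Y,Z]=-2X$. For $x\in I_j$, we also have $\langle0|E_x^\dagger XE_x|0\rangle=\sin(\pi A_j/2)=A_j$. Outside the windows this matrix element is zero. By (8),

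$$g_0(t)=-\sum_jp_j(t)z_j,\tag{13}$$

where $p_j(t)$ is the probability of $I_j$ in the state $e^{-it\beta(S)}|\xi\rangle$.

On the unit circle, $|e^{-it\beta(z)}-z^{\lfloor t\rfloor}|=O(|1-z|)$ uniformly in $t$. Moreover, $\|(I-S)\xi\|=\sqrt{2/h}$. For $t\in[x_j,x_j+h)$, the vector $S^{\lfloor t\rfloor}\xi$ is supported in $I_j$, so $p_j(t)=1-O(1/h)$. Since $\partial_j^{01}g_0=p_j\zeta_j$, this proves (12) for $g_0$, with error $O(1/h)$.

The fixed point $q^*$ is smooth in $\theta$ by the implicit function theorem in $C[0,T]$. Differentiating $q^*=g_{u^*}$ and using Lemma 2.1(i), we get

$$\partial_j^{01}q^*(t)=-\langle0,\xi,\Omega_j|\Gamma_{u^*}(t)|0,\xi,\Omega\rangle+r(t),\qquad \|r\|_\infty\le\frac{2T}\alpha\|\partial_j^{01}q^*\|_\infty.$$

It follows that $\|\partial_j^{01}q^*\|_\infty\le4$. Also, $\|\Gamma_{u^*}(t)-\Gamma_0(t)\|\le4\|u^*\|_1\le4T/\alpha$. Therefore

$$\|\partial_j^{01}q^*-\partial_j^{01}g_0\|_\infty\le12T/\alpha\le0.06,$$

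which gives (12) for large $h$. ∎

## 5 The query lower bound

Choose the $\theta_j$ independently from Haar measure, and choose $G$ independently as in Section 2.3. Consider an algorithm that makes $Q\le\sqrt D$ queries of the form (10). Defer its measurements, and let $\Psi(\theta,G)$ be its final state. Norms and inner products of such functions are taken in $L^2$ over $(\theta,G)$.

Let $\mathsf H$ be the orthogonal projection onto $\mathcal F_Q$ in the variable $G$. Right multiplication of $G$ by a unitary preserves $\mathcal F_Q$, so $\mathsf H$ commutes with every $\widehat K$. Here $K$ may depend on $\theta$. The projection also commutes with derivatives in $\theta$. Put

$$\Psi'=\mathsf H\Psi,\qquad \langle K\rangle=\langle\Psi',\widehat K\Psi'\rangle.$$

The functional $K\mapsto\langle K\rangle$ is linear and monotone. We regard operators on $\mathcal K$ as operators on $\mathcal N$ that ignore the position.

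### 5.1 Counting copies and disturbance

**Lemma 5.1.** *We have $\|\Psi-\Psi'\|=O(Qd/\sqrt D)$. Furthermore, for any Hermitian $K=\sum_x|x\rangle\langle x|\otimes K_x$ on $\mathcal N$,*

$$|\langle K\rangle|\le O(Q)\max_{\theta,x}\Big(\|K_{x+1}-K_x\|+\|[K_x,E_x]\|+\frac{\|K_x\Omega\|}M\Big).\tag{14}$$

*Proof.* Every query has the form $\widetilde VK'\widetilde V^\dagger+K''$, where $K'$ and $K''$ are independent of $G$ and have norm $O(1)$. By Lemma 2.5, a query maps a unit vector of $\mathcal F_k$ to within $O(d/\sqrt D)$ of $\mathcal F_{k+1}$. All steps of the algorithm preserve the norm, and the steps between queries preserve $\mathcal F_k$. The first claim follows by induction.

By (6), $\widehat K\,\mathcal U^{\pm1}=\widetilde V[K,U^{\pm1}]\widetilde V^\dagger$. The Leibniz rule and (10) give

$$|\langle K\rangle|=|\langle\Psi',\widehat K\Psi\rangle|\le\|\widehat K\Psi\|\le O(Q)\max_\theta\|[K,U]\|.$$

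The commutator of $K_x$ with the generator of $R$ has norm $\|K_x\Omega\|$. Hence $\|[K_x,R(\vartheta)]\|\le|\vartheta|\,\|K_x\Omega\|$. Moving $K$ through the three factors of each term in (9) proves (14). ∎

**Lemma 5.2.** *For $0\le i\le h$,*

$$\sum_{v\in\mathcal B_i}\langle F_v^\perp\rangle=O(Q/M).\tag{15}$$

*For $0\le i<h$,*

$$\sum_{j=1}^M\langle F_{v_i(j)}w_j\rangle=O(h^2Q/2^i).\tag{16}$$

*Proof.* Applying (14) to the identity of $\mathcal K$ gives $\langle I\rangle=O(Q/M)$.

Let $\Xi$ project onto the subspace where some two disjoint blocks both have broken seals. On the range of $A_j$, every block with a broken seal contains $j$. Thus $\Xi A_j=A_j\Xi=0$. Also $\Xi|\Omega\rangle=0$, so (14) gives $\langle\Xi\rangle=0$. Now (15) follows from

$$\sum_{v\in\mathcal B_i}F_v^\perp\preceq I+M\Xi.$$

For (16), define $\Phi=\sum_x|x\rangle\langle x|\otimes\Phi_x$ by

$$\Phi_x=\sum_{v\in\mathcal B_i}\Big(\Phi_v^{\rm out}+\chi_v(x)\big(\Phi_v^{\rm in}-\Phi_v^{\rm out}\big)\Big).$$

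Lemma 4.3 and the properties of $\chi_v$ give

$$[\Phi_x,E_x]=0,\qquad \|\Phi_{x+1}-\Phi_x\|=O(2^{-i}),\qquad \|\Phi_x\Omega\|=O(1).$$

Hence $|\langle\Phi\rangle|=O(Q/2^i)$. They also give

$$\sum_{v\in\mathcal B_i}F_v\Delta_v\preceq\Phi+O(1)\,I.$$

Next, $B_j|\Omega\rangle=0$, so Lemma 4.2 and (14) give $\langle B_j\rangle=O(QM^{-24})$. By the first part of Lemma 4.2,

$$\sum_jF_{v_i(j)}w_j\preceq L^2\Big(\sum_{v\in\mathcal B_i}F_v\Delta_v+\sum_jB_j\Big).$$

Combining these estimates proves (16). ∎

### 5.2 Sensitivity of the final state

Let $\sigma_j^{ab}=\theta_j|a\rangle\langle b|\theta_j^\dagger$ act on qubit $j$, so that $\sigma_j^{11}=w_j$. Define

$$\nabla_j^{ab}=\partial_j^{ab}-\widehat{\sigma_j^{ab}}.$$

These operators are the complexified generators of the right action

$$(\theta_j,G)\longmapsto\big(\theta_jk,\;G\,\theta_jk^{-1}\theta_j^{-1}\big),\qquad k\in U(2),\tag{17}$$

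where the matrix multiplying $G$ acts on qubit $j$. This action rotates the hidden qubit and compensates by rotating the embedding. It preserves the distribution of $(\theta,G)$. Consequently,

$$(\nabla_j^{01})^*=\nabla_j^{10},\qquad [\nabla_j^{01},\nabla_j^{10}]=\nabla_j^{00}-\nabla_j^{11}.\tag{18}$$

An algorithm might concentrate its resources on one block with small probability. The following lemma discards such events and bounds the derivatives of what remains.

**Lemma 5.3.** *There are functions $\Psi_1,\dots,\Psi_M$ of norm at most one, polynomial in $G$ and smooth in $\theta$, such that*

$$\frac1M\sum_j\|\Psi_j-\Psi'\|^2\le10^{-6},$$

$$\frac1M\sum_j\Big(\|\nabla_j^{01}\Psi_j\|^2+\|\nabla_j^{10}\Psi_j\|^2\Big)=O\Big(\frac{h^5Q^2}{M^3}\Big).$$

*Proof.* **Step 1: truncation.** Put $r_i=C_1h2^iQ/M^2$, with $C_1$ a constant to be chosen. The operators $\widehat{F_v^\perp}$ commute. Let $\mathsf C_j$ be their joint spectral projector on $\mathcal F_Q$ for the conditions

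$$\widehat{F_{v_i(j)}^\perp}\le r_i\qquad(0\le i\le h).$$

Set $\Psi_j=\mathsf C_j\Psi'$. Each block of $\mathcal B_i$ contains $2^i$ sites, so Markov's inequality and (15) give

$$\frac1M\sum_j\|\Psi_j-\Psi'\|^2\le\sum_{i=0}^h\frac{2^i}M\cdot\frac{O(Q/M)}{r_i}=O(1/C_1).$$

Choose $C_1$ so that this is at most $10^{-6}$. The projector $\mathsf C_j$ is independent of $\theta$ and involves only the seals. It therefore commutes with $\partial_j^{ab}$ and with $\widehat{\sigma_j^{ab}}$.

**Step 2: the derivative in $G$.** For $0\le i\le h$, define the projector

$$\Lambda_{j,i}=F_{v_{i-1}(j)}\prod_{i'=i}^hF_{v_{i'}(j)}^\perp,$$

omitting the first factor when $i=0$. Since $F_{[M]}=0$, these projectors sum to the identity. Put

$$m_{j,i}=\langle\Psi_j,\widehat{\Lambda_{j,i}w_j}\,\Psi_j\rangle.$$

The operator in this expression is positive and commutes with $\mathsf C_j$. Thus $m_{j,i}\le\langle F_{v_{i-1}(j)}w_j\rangle$ for $i\ge1$, and $m_{j,0}\le\langle F_{\{j\}}^\perp\rangle$. Lemma 5.2 now gives, for every $i$,

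$$\sum_jr_im_{j,i}=r_i\cdot O(h^2Q/2^i)=O(h^3Q^2/M^2).\tag{19}$$

On the range of $\mathsf C_j$ we have $\widehat{\Lambda_{j,i}}\le r_i$. Since $(\sigma_j^{01})^\dagger\sigma_j^{01}=w_j$, Lemma 2.4 yields

$$\big\|\widehat{\Lambda_{j,i}\sigma_j^{01}}\,\Psi_j\big\|^2\le r_im_{j,i}.$$

We also have $m_{j,i}\le r_im_{j,i}$, because $m_{j,i}=0$ when $r_i<1$. Summing over $i$, with the Cauchy–Schwarz inequality for the first estimate, gives

$$\sum_j\big\|\widehat{\sigma_j^{01}}\Psi_j\big\|^2=O\Big(\frac{h^5Q^2}{M^2}\Big),\qquad \sum_j\langle\Psi_j,\widehat{w_j}\Psi_j\rangle=O\Big(\frac{h^4Q^2}{M^2}\Big).\tag{20}$$

**Step 3: the derivative in $\theta$.** The parameters enter (9) only through the rotations. By (11),

$$\partial_j^{01}R(\vartheta)=\big((1-\cos\vartheta)|\Omega\rangle-\sin\vartheta\,|\bot\rangle\big)\langle\Omega_j|.$$

The vector in parentheses has norm at most $|\vartheta|$, and the $|\Omega_j\rangle$ are orthonormal. Bessel's inequality gives, for every vector $\varphi$,

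$$\sum_j\|(\partial_j^{01}\mathcal U^{\pm1})\varphi\|^2\le\Big(\frac\pi{2M}\Big)^2\|\varphi\|^2.$$

Apply the Leibniz rule and (10), and use the triangle inequality in the direct sum over $j$. This yields

$$\sum_j\|\partial_j^{01}\Psi_j\|^2\le\sum_j\|\partial_j^{01}\Psi\|^2=O(Q^2/M^2).\tag{21}$$

Equations (20) and (21) prove the required bound for $\nabla_j^{01}$.

**Step 4: the conjugate derivative.** Both $|\Omega\rangle$ and $\langle\Omega|$ are annihilated by $\partial_j^{11}$, so $\nabla_j^{11}\Psi=-\widehat{w_j}\Psi$.

A scalar $k=e^{is}$ in (17) multiplies $|\Omega\rangle$ by $e^{is}$ and $V$ by $e^{-is}$. This leaves $\mathcal U$ unchanged, so $(\nabla_j^{00}+\nabla_j^{11})\Psi=0$.

Both identities pass to $\Psi_j=\mathsf C_j\mathsf H\Psi$. By (18),

$$\|\nabla_j^{10}\Psi_j\|^2=\|\nabla_j^{01}\Psi_j\|^2+2\langle\Psi_j,\widehat{w_j}\Psi_j\rangle.$$

The second estimate in (20) completes the proof. ∎

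### 5.3 Proof of the main theorem

It remains to show that an accurate algorithm must have large derivatives.

**Lemma 5.4.** *Let $\epsilon$ be below a sufficiently small absolute constant, and suppose $D\ge(hdM^2/\epsilon)^2$. Let $b_1(\theta),\dots,b_M(\theta)$ be smooth real functions satisfying (12). Suppose that, for every instance $(\theta,G)$, an algorithm outputs numbers $\widetilde b_j$ such that*

$$\frac1M\sum_j|\widetilde b_j-b_j|\le\epsilon$$

*with probability at least $2/3$. Then it makes $\Omega\big(M^{3/2}/(\epsilon h^{5/2})\big)$ queries.*

*Proof.* Run the algorithm a constant number of times, and select an output within distance $2\epsilon$ of a majority of the outputs. This gives error at most $3\epsilon$ with failure probability at most $10^{-3}$. Let $Q$ and $\Psi$ refer to the amplified algorithm.

We may assume $Q\le M^2/\epsilon$, since otherwise we are done. Lemma 5.1 then gives $\|\Psi-\Psi'\|=O(1/h)\le10^{-3}$. The functions of Lemma 5.3 therefore satisfy

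$$\frac1M\sum_j\|\Psi_j-\Psi\|\le2\cdot10^{-3}.$$

Regard $\widetilde b_j$ as an observable on the workspace. Put $\eta=3000\epsilon$, and define, pointwise in $(\theta,G)$,

$$\Theta_j=e^{i(\widetilde b_j-b_j(\theta))/\eta},\qquad y_j=\Psi_j^\dagger\Theta_j\Psi_j.$$

By the accuracy guarantee, the average over $j$ of $|\Psi^\dagger\Theta_j\Psi-1|$ is at most $3\epsilon/\eta+2\cdot10^{-3}$. Also, $\mathbb E|y_j-\Psi^\dagger\Theta_j\Psi|\le2\|\Psi_j-\Psi\|$. Hence

$$\frac1M\sum_j\mathbb E|y_j-1|\le10^{-2}.$$

The Bloch vector of $\theta_j|0\rangle$ is uniform on the sphere, and $|\zeta_j|^2=1-z_j^2$. Thus $|\zeta_j|\le1$ and $\mathbb E|\zeta_j|^2=2/3$. Using (12),

$$\frac1M\sum_j\Big|\mathbb E\big[\overline{\zeta_j}\,(\partial_j^{01}b_j)\,y_j\big]\Big|\ge\frac23-\frac1{10}-\frac{11}{10}\cdot10^{-2}\ge\frac12.\tag{22}$$

The action (17) preserves the measure, so $\mathbb E[\nabla_j^{01}(\overline{\zeta_j}\,y_j)]=0$. Expanding by the Leibniz rule gives

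$$\frac i\eta\,\mathbb E\big[\overline{\zeta_j}(\partial_j^{01}b_j)y_j\big]=\mathbb E\big[(\partial_j^{01}\overline{\zeta_j})\,y_j\big]+\mathbb E\Big[\overline{\zeta_j}\Big(\Psi_j^\dagger\Theta_j\nabla_j^{01}\Psi_j-(\nabla_j^{10}\Psi_j)^\dagger\Theta_j\Psi_j\Big)\Big].$$

Since $\partial_j^{01}\overline{\zeta_j}=2z_j$, the right side has magnitude at most

$$2+\|\nabla_j^{01}\Psi_j\|+\|\nabla_j^{10}\Psi_j\|.$$

Averaging over $j$ and applying (22) and Lemma 5.3, we obtain

$$\frac1{2\eta}\le2+O\Big(\frac{h^{5/2}Q}{M^{3/2}}\Big).$$

For $\eta\le1/8$, this is the claimed bound. ∎

*Proof of Theorem 1.3(b).* Choose the largest $h$ with $4hM\le T$. Then $T\le16hM$, $h=\Theta(\log T)$ and $\log d=O(T)$. The assumption on $n$ makes $D$ large enough for Lemma 5.4.

A solution of Problem 1.1 at $u=0$ approximates $g_0$ within $\epsilon$ in the mean. By (5), a solution $u$ of Problem 1.2 gives an approximation $2\alpha u$ of $q^*$ within $2\epsilon$.

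In either case, average the approximation over each of the disjoint intervals $[x_j,x_j+h)$. The results estimate the numbers $b_j$ of Lemma 4.4 with mean error at most $2\epsilon T/(hM)\le32\epsilon$. By Lemma 5.4, the number of queries is

$$\Omega\Big(\frac{M^{3/2}}{\epsilon h^{5/2}}\Big)=\Omega\Big(\frac{T^{3/2}}{\epsilon\log^4T}\Big).\qquad∎$$

*Proof of Theorem 1.4.* Use the unitary $\mathcal U$ of Section 4.2, with the same choice of $h$. Repeat the calculation leading to (13), with $S^k$ in place of $e^{-it\beta(S)}$. It shows that $\partial f/\partial x_k$ at the origin equals $-z_j$ whenever $k$ is one of the first $h$ positions of $I_j$. By (11), the functions $b_j=-z_j$ satisfy (12). Averaging the estimates over these positions and applying Lemma 5.4 gives the lower bound.

For the upper bound, the partial derivatives of $f$ of order $k$ are at most $2^k$, and one evaluation circuit uses $T$ calls to $\mathcal U$. Apply Lemma 2.3. ∎

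**Remark 5.5.** In the hard instances, $g_0(t)=-2\langle\psi(t)|X|\psi(t)\rangle$. The bound (4) therefore also applies, in the same model, to recording the expectation of one qubit throughout an uncontrolled evolution of duration $T$.

**Remark 5.6.** The proof uses a dense random embedding and a number of qubits proportional to $T$. It gives no lower bound for the sparse-access oracles of [1], and it does not exclude a better dependence on $T$ at the price of a factor polynomial in $n$.

## A Proof of Lemma 2.5

Write $\partial_{ai}=\partial/\partial G_{ai}$. By Gaussian integration by parts, the adjoint of multiplication by $G_{ai}$ on the polynomials $\bigcup_k\mathcal F_k$ is $D^{-1}\partial_{ai}$. Thus $D^{-1}\partial_{ai}p$ is the orthogonal projection of $\overline{G_{ai}}\,p$ onto these polynomials. For two such polynomials $p,q$,

$$\langle\overline{G_{ai}}\,p,\overline{G_{bi}}\,q\rangle=\langle G_{bi}\,p,G_{ai}\,q\rangle=\frac{\delta_{ab}}D\langle p,q\rangle+\frac1{D^2}\langle\partial_{ai}p,\partial_{bi}q\rangle.$$

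Subtracting the projections gives, for any such polynomials $\varphi_1,\dots,\varphi_D$,

$$\Big\|\sum_a\big(\overline{G_{ai}}-D^{-1}\partial_{ai}\big)\varphi_a\Big\|^2=\frac1D\sum_a\|\varphi_a\|^2.\tag{23}$$

Summing over $i$ shows that $G^\dagger\varphi$ is within $\sqrt{d/D}\,\|\varphi\|$ of $\mathcal F_k$. Clearly $G\varphi\in\mathcal F_{k+1}$.

It remains to compare $G$ with $V$. The operator $\sum_aG_{ai'}\partial_{ai}$ equals $\widehat K$ for $K=|i'\rangle\langle i|$, so it has norm at most $k$ on $\mathcal F_k$. Apply (23) to $\varphi_a=G_{ai'}\varphi$. This gives

$$(G^\dagger G-I)_{ii'}\,\varphi=\frac1D\sum_aG_{ai'}\partial_{ai}\varphi+r,$$

$$\|r\|^2=\frac1D\sum_a\|G_{ai'}\varphi\|^2\le\frac{1+k/D}D\|\varphi\|^2.$$

For $k\le\sqrt D$, it follows that $\|(G^\dagger G-I)_{ii'}\varphi\|\le3D^{-1/2}\|\varphi\|$.

Every singular value $s$ of $G$ satisfies $|1-s|\le|1-s^2|$. The operator norm of $V-G$ is therefore at most the Frobenius norm of $G^\dagger G-I$. Summing over the $d^2$ entries, we conclude that $(V-G)\varphi$ and $(V-G)^\dagger\varphi$ have norm at most $3dD^{-1/2}\|\varphi\|$. Both claims follow. ∎

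## B Proof of Lemma 4.1

Define a Hermitian matrix $P_0$ by

$$(P_0\varphi)_a=\frac{im}2(\varphi_{a+1}-\varphi_{a-1}),$$

with indices modulo $m$, and put $P=|P_0|$. For real $p$ and $\lambda\ge0$ we have $\big||p|-\lambda\big|\le|p-\lambda|$. It therefore suffices to prove the estimate for $P_0$.

The vector $\varphi=e^{-i\lambda\tau}|f\rangle$ has entries $\sqrt{2/m}\,q(a/m)$, where $q(s)=e^{-i\lambda s}\sin\pi s$. This function satisfies

$$q(0)=q(1)=0,\qquad |iq'-\lambda q|\le\pi,\qquad |q''|\le(\lambda+\pi)^2=O(m).$$

For $1\le a\le m-1$, Taylor's theorem gives $|((P_0-\lambda)\varphi)_a|=O(m^{-1/2})$. The same bound holds at $a=0$, because $q(0)=0$ and both $|q(1/m)|$ and $|q(1-1/m)|$ are at most $\pi/m$. Summing the squares of the $m$ entries proves the lemma. ∎
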